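# How Many Prize Tiers Does It Take to Incentivize a Target Group?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider rank-order contests among $n$ agents with private abilities and linear costs. The designer maximizes the expected output of a target group, using general prizes and prizes reserved for that group. With only one kind of prize, a single prize value is known to be optimal. We ask how many distinct values, or *tiers*, are needed when the two kinds are combined. For equilibria that are symmetric within each group, we answer this up to constant factors. In the worst case, $m\le\sqrt n$ general tiers secure a $\Theta\big(\tfrac{m}{\sqrt n}\sqrt{\ln(e\sqrt n/m)}\big)$ fraction of the optimum. If the target group's ability distribution is regular, the worst-case fraction for $m\le\ln n$ is $\Theta\big(\tfrac{m}{\ln n}\ln(e\ln n/m)\big)$. One reserved prize suffices for both guarantees. We also show that, without restrictions on the instance, near-optimal general prizes can be forced arbitrarily close to any non-increasing shape that ends in zero.

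## 1 Introduction

Many contests hand out two sets of awards. A chess tournament has a main prize list and a list for juniors, and a conference has awards for all papers and awards for student papers. Elkind, Ghosh and Goldberg [2022] model such contests as games of incomplete information, with a designer who wants a high output from a *target group*. *General* prizes depend on an agent's rank among all agents. *Group-specific* prizes depend on her rank within the target group.

They solve the design problem for each kind of prize separately. With general prizes only, the budget should be split equally among some number of top ranks. With group-specific prizes only, it should all go to one winner. In both cases a single prize value is enough. They leave open the design of contests that use both lists.

In this paper, we ask how much of this simplicity survives. Is one value per list still optimal, or nearly so? If not, how many values are needed?

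The two lists interact as follows. Agents outside the target group set the price, in output, of climbing the general ranking. A slightly weaker target agent would not pay this price. However, climbing also improves her chance of a group-specific prize, and this gain can cover her loss. It covers only a limited loss, so each part of the ranking can put only a limited amount of general prize money to use. The designer may then have to spread the money over many parts of the ranking.

### 1.1 Our Contribution

A *tier* of a prize list is a distinct positive value in it. We compare the best contest with at most $m$ general tiers to the best contest overall. All results concern equilibria that are symmetric within each group. The worst-case ratio is as follows.

| Target distribution | Range of $m$ | Fraction of the optimum |
|---|---|---|
| Arbitrary (Theorem 3) | $1\le m\le\sqrt n$ | $\Theta\Big(\frac m{\sqrt n}\sqrt{\ln\frac{e\sqrt n}m}\Big)$ |
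| Regular (Theorem 4) | $1\le m\le\ln n$ | $\Theta\Big(\frac m{\ln n}\ln\frac{e\ln n}m\Big)$ |

Thus equal general prizes lose a factor of $\Theta(\sqrt{n/\ln n})$ in the worst case, and a factor of $\Theta(\ln n/\ln\ln n)$ under regularity. Keeping the loss bounded takes $\Theta(\sqrt n)$ and $\Theta(\ln n)$ tiers, respectively. The guarantees use at most one group-specific prize, while the impossibility results allow any group-specific list.

We also show that the general list of an optimal contest has no special form (Theorem 2). Divide the budget between a single group-specific prize and any general list ending in zero, with a positive share for each. In some instance, all contests that are sufficiently close to optimal are as close as we like to this one. In particular, $n-1$ tiers can be necessary.

These are worst-case results, and we do not optimize constants. The hard instances for Theorems 2 and 3 have abilities spread over many orders of magnitude. Those for Theorems 2 and 4 have a rare target group.

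### 1.2 Related Work

The closest work is that of Elkind et al. [2022], whose model and parametrization of prize lists we use. They describe an equilibrium by a differential equation, using an idea of Amann and Leininger [1996]. We work with inequalities instead, because strategies can jump in asymmetric contests with more than two agents [Parreiras and Rubinchik, 2010]. The envelope argument and the revenue curve come from auction theory [Myerson, 1981; Bulow and Roberts, 1989].

Few tiers suffice in many single-list models. One prize maximizes total output under linear costs [Moldovanu and Sela, 2001], and equal prizes are optimal when agents only decide whether to enter [Ghosh and Kleinberg, 2014]. For linear threshold objectives, three tiers are optimal and one tier loses a factor of at most two [Elkind et al., 2021]. Golrezaei et al. [2026] show that two tiers suffice for identical agents and a broad class of non-convex objectives. Olszewski and Siegel [2020] obtain many different prizes from convex costs or concave prize valuations. In our setting, costs, valuations and the objective are all linear.

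Dahm and Esteve-González [2018] and Dahm [2018] show that an extra prize for a subgroup can raise total effort, in complete information models with one main prize. The idea that an extra prize sharpens the main competition is theirs. Our question is in the spirit of work on the menu size of auctions [Hart and Nisan, 2019]. We know of no earlier bounds on the number of tiers needed with two lists.

## 2 Model and Preliminaries

There are $n\ge3$ agents. Independently, each is a target agent with probability $\mu\in(0,1)$ and an *outsider* otherwise. Her ability is drawn from $F$ or $G$, respectively, and she knows only her own group and ability. The distributions are atomless with support $[0,1]$. All distributions that we construct are also smooth. We call $(\mu,F,G)$ an *instance*.

A *list* is a vector $w_1\ge\dots\ge w_n\ge0$. We write $|w|=\sum_jw_j$ and $e_1=(1,0,\dots,0)$. A contest is a pair of lists $(w,\omega)$, and it is *feasible* if $|w|+|\omega|\le1$. Agents simultaneously choose non-negative outputs. The agent ranked $j$-th overall gets $w_j$. The target agent ranked $j$-th in her group gets $\omega_j$ in addition. Ties are broken uniformly. An agent's utility is her ability times her total prize, minus her output.

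### 2.1 Mathematical Preliminaries

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Let $N=n-1$ and $B_j(s)=\binom Njs^j(1-s)^{N-j}$. An agent whom each rival beats with probability $s$ expects $W_w(s)=\sum_jw_jB_{j-1}(s)$ from the list $w$.

The *weights* of $w$ are $\gamma_j=j(w_j-w_{j+1})$ for $j\in[N]$. They sum to $|w|-nw_n$. A list with $m$ tiers has at most $m$ positive weights. Conversely, $m$ positive weights define a list with $w_n=0$ and $m$ tiers. The *slope* of $w$ is
$$a(s)=-W_w'(s)=\sum_{j\in[N]}\gamma_ja_j(s),\qquad a_j(s)=B_j(s)/s.$$
It is either identically zero or positive on $(0,1)$. We denote the slope of $\omega$ by $b$.

Let $U_{j:k}$ be the $j$-th smallest of $k$ independent uniform variables on $[0,1]$. Then $ja_j$ is the density of $U_{j:N}$, and $nB_j$ is the density of $U_{j+1:n}$. We use the standard moments
$$\mathbb E\,U_{j:k}=\frac j{k+1},\qquad \mathbb E\,U_{j:k}^2=\frac{j(j+1)}{(k+1)(k+2)},\qquad \mathbb E\,U_{j:k}^{-1}=\frac k{j-1}.$$
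For $|w|\le1$ we have
$$a\le n,\qquad\int_0^1a\le1,\qquad\int_0^1s\,a(s)\,ds\le\frac1n.\tag{1}$$
Also, $a_1(s)=N(1-s)^{N-1}\ge n/e$ for $s\le1/n$.

We index abilities by the mass of stronger agents in the same group:
$$v(p)=F^{-1}\Big(1-\frac p\mu\Big),\qquad u(q)=G^{-1}\Big(1-\frac q{1-\mu}\Big).$$
These functions are continuous and decrease strictly from $1$ to $0$. The *revenue curve* is $R(p)=p\,v(p)$.

**Definition 1 (Regularity).** The distribution $F$ is *regular* if $R$ is concave.

### 2.2 Equilibrium and Objective Function

An *equilibrium* is a Bayes–Nash equilibrium in which agents of the same group use the same strategy. Its *value* $V$ is the expected total output of the target group, divided by $n$. Let $\mathrm{OPT}$ be the supremum of $V$ over feasible contests and their equilibria. Scaling both lists by a common factor scales all equilibrium outputs by that factor.

## 3 Equilibrium Analysis

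We first derive conditions that hold in every equilibrium. We then use them to compare two contests, and to build instances whose objective is nearly explicit.

### 3.1 Equilibrium Conditions

A *path* is a function $p:[0,1]\to[0,\mu]$ with $p(0)=0$ and $p(1)=\mu$, such that $p(s)$ and $q(s)=s-p(s)$ are both non-decreasing. It records how the top $s$-fraction of outputs is divided between the groups. We call $s$ a *position*. Along a path we abbreviate $v(p(s))$, $u(q(s))$ and $b(p(s))$ to $v$, $u$ and $b$, and we define
$$D(s)=\int_s^1\big(v\,b\,p'-(u-v)\,a\big).\tag{2}$$

**Theorem 1.** *A contest with $|w|,|\omega|\le1$ has an equilibrium. Every equilibrium has a path such that:*

1. *$D\ge0$, and $p'=1$ wherever $D>0$;*
2. *$v\le u$ at every position;*
3. *$(u-v)\,a\le n\,u\,p'$ almost everywhere;*
4. *$V=\int_0^1R(p(s))\,a(s)\,ds+\int_0^\mu R\,b$, and $V\ge\int_0^1p\,u\,a\,ds$.*

On an interval where $D=0$ we have $(u-v)a=vbp'$, which is the differential equation of Elkind et al. [2022] in new coordinates. Intervals where $D>0$ contain only target agents. Part 3 is the limit on useful prize money described in the introduction.

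*Proof.* Suppose first that $a\not\equiv0$. Given a path, the expected prizes at position $s$ are $X_T=W_w(s)+W_\omega(p(s))$ for a target agent and $X_O=W_w(s)$ for an outsider. Put
$$I_T(s)=\int_s^1v\,(a+bp'),\qquad I_O(s)=\int_s^1u\,a,$$
so that $D=I_T-I_O$.

**Envelope conditions.** Fix an equilibrium. The output distribution has no atom, because $w_1>w_n$ makes it profitable to move just above one. Its support is an interval starting at $0$, because agents just above a gap would lower their outputs. So the output $x(s)$ that a rival exceeds with probability $s$ is continuous and strictly decreasing, with $x(1)=0$.

Let $p(s)$ be the probability that a rival is a target agent and exceeds $x(s)$. This is a path. Adding the incentive constraints of two types shows that, within a group, stronger agents take weakly smaller positions. The abilities at position $s$ are therefore $v(p(s))$ and $u(q(s))$.

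Take either group, with functions $X$ and $I$ and with ability $z(s)$ at position $s$. By the envelope theorem, the best utility available to ability $z(s)$ is
$$\int_s^1X\,(-dz)=z(s)X(s)-I(s).$$
Hence $x-I$ is the regret of ability $z(s)$ at position $s$. This gives $x\ge I_T$, with equality on the support of $dp$. It also gives $x\ge I_O$, with equality on the support of $dq$.

We claim that $x=I_T$ everywhere. Suppose $x>I_T$ on a maximal open interval $(s_0,s_1)$. There $p$ is constant and $x=I_O$, so $x(s)-I_T(s)=\int_s^{s_1}(u-v)a$. Since $u-v$ decreases on the interval, it must be positive throughout. Then $x(s_0)>I_T(s_0)$, which forces $s_0=0$. But then $v=1\ge u$ on the interval, a contradiction.

**Parts 1–4.** We now have $D=x-I_O$, which gives part 1.

Suppose $v>u$ on a maximal open interval $(s_0,s_1)$. By (2), $D$ is strictly decreasing there and hence positive, so $q$ is constant. Then $v-u$ decreases on the interval and is positive at $s_0$. This forces $s_0=0$, where $u=v=1$. The contradiction proves part 2.

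Part 3 follows from $a\le n$ where $p'=1$. Almost everywhere else, $D=0$ and $D'=0$, so $(u-v)a=vbp'\le nup'$. Part 4 follows by integrating $V=\int x\,dp=\int I_T\,dp\ge\int I_O\,dp$ by parts.

**Existence.** The paths form a compact convex subset of $C[0,1]$. Write $D_p$ for the function (2) of the path $p$. The map $(p,r)\mapsto\int D_p\,dr$ is continuous, and it is linear in the path $r$. By the Kakutani–Fan–Glicksberg theorem [Glicksberg, 1952], some $p$ maximizes $\int D_p\,dr$ over $r$. The only constraints on $r$ are $0\le r'\le1$ and $\int r'=\mu$. So there is a threshold $\tau$ with $D_p\ge\tau$ on the support of $dp$ and $D_p\le\tau$ on the support of $dq$. Set
$$x=\max(I_T-\tau,\,I_O)-\max(-\tau,0).$$

For each group, $x-I$ attains its minimum on the whole of that group's support. The function $x$ is continuous and non-increasing, with $x(1)=0$. It decreases strictly, since every interval contains two points of one group's support between which that group's $I$ falls.

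Let ability $z(s)$ produce $x(s)$, for $s$ in her group's support. Since $z$ is non-increasing, $z(s)X(t)-I(t)$ is maximized at $t=s$. Hence so is $z(s)X(t)-x(t)$. Outputs above $x(0)$ bring no further prize, so this is an equilibrium.

Finally, suppose $a\equiv0$. Outsiders then produce nothing, and so does everyone if $b\equiv0$ as well. Otherwise, the envelope argument for the target group alone shows that ability $v(p)$ must produce $\int_p^\mu vb$, and this strategy is an equilibrium. In both cases the path $p(s)=\min(s,\mu)$ satisfies parts 1–4. ∎

### 3.2 Comparing Two Contests

Changing the prizes changes the path. The next lemma bounds the value collected at positions where the path drops.

**Lemma 1.** *Let $p$ be the path of an equilibrium of a feasible contest $(w,\omega)$. Let $|\tilde w|\le1$, and let $\tilde p$ and $\tilde V$ be the path and value of any equilibrium of $(\tilde w,e_1)$. Then*
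$$\int_0^\mu R\,b\le\tilde V\qquad\text{and}\qquad\int_{\{p>\tilde p\}}R(p)\,a\,ds\le16\,\tilde V.$$

*Proof.* Tildes refer to the second contest, so $\tilde b=a_1$. Extend $v$ by zero beyond $\mu$. Then $\int_0^\mu Ra_j=\frac1n\mathbb E\,v(U_{j+1:n})$, which is largest for $j=1$. Hence $\int Rb\le\int Ra_1\le\tilde V$.

If $\mu>1/n$, then $\int Ra_1\ge v(1/n)/(2en)$. At positions with $p(s)>1/n$ we have $R(p)\le s\,v(1/n)$. By (1), these positions contribute at most $v(1/n)/n\le2e\tilde V$. Positions with $p(s)=\mu$ contribute nothing.

It remains to treat $E=\{s:\tilde p(s)<p(s)\le1/n,\ p(s)<\mu\}$. For $y\in p(E)$, let $t(y)$ be the first position with $\tilde p=y$, and put
$$\kappa(y)=\frac{u(\tilde q(t(y)))}{u(\tilde q(t(y)))-v(y)}\in[1,\infty].$$
If $y=p(s)$ with $s\in E$, then $t(y)>s$, and so $\tilde q(t(y))>q(s)\ge0$. Hence at position $s$ of the first contest we have $u>v$ and $u/(u-v)\le\kappa(y)$. Theorem 1(3) and two changes of variable give
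$$\int_ER(p)\,a\le n\int_{p(E)}R\,\kappa=n\int_{\tilde p^{-1}(p(E))}R(\tilde p)\,\kappa(\tilde p)\,\tilde p'\,dt.\tag{3}$$

Only positions $t$ with $\tilde p'(t)>0$ matter in the last integral. They satisfy $t=t(\tilde p(t))$, $\tilde q(t)>0$ and $\tilde b\ge n/e$. There are two cases.

**Case 1: $\tilde D(t)=0$.** Almost everywhere on this set, $(\tilde u-\tilde v)\tilde a=\tilde v\tilde b\tilde p'>0$. Hence $\kappa\tilde b\tilde p'=\tilde a+\tilde b\tilde p'$.

**Case 2: $\tilde D(t)>0$.** Since $\tilde q(t)>0$, the function $\tilde D$ has a last zero $t_0<t$. On $(t_0,t)$ we have $\tilde p'=1$, and $\tilde u$ is constant. At some point of this interval $\tilde D'>0$, so $(\tilde u-\tilde v)n>\tilde vn/e$ there. Since $\tilde v$ decreases, this also holds at $t$. Hence $\kappa\le1+e$.

In both cases $n\kappa\tilde p'\le e(1+e)(\tilde a+\tilde b\tilde p')$. By Theorem 1(4), the expression (3) is at most $e(1+e)\tilde V$. Finally, $2e+e(1+e)<16$. ∎

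### 3.3 Instances with a Nearly Explicit Objective

For $A\ge0$ and $C>0$, let
$$\phi(A,C)=\int_0^A(1-h/C)^+\,dh,$$
and let $\phi(A,0)=0$. This function is Lipschitz, homogeneous of degree one, and at most $\min(A,C)$. It describes the return on prize money $A$ at a place with capacity $C$. The next lemma shows that the capacities can be prescribed freely.

**Lemma 2.** *Fix $n$, $\mu$ and $\varepsilon>0$. Let $c$ be continuous on $[0,1]$ and positive on $(0,1)$. There are smooth $F,G$ and a number $Z>0$ such that every equilibrium of every feasible contest satisfies $|V/Z-\Phi_\mu(w,\omega)|\le\varepsilon$, where*
$$\Phi_\mu(w,\omega)=n\int_0^{1-\mu}s\,\phi\big(a(s),\delta c(s)\big)\,ds,\qquad\delta=\omega_1-\omega_2.$$

Note that $\Phi_\mu$ vanishes if either list is zero. So for each $n$ and $\mu$, two lists can beat either list alone by an arbitrarily large factor.

*Proof.* **The instance.** Divide $[0,1-\mu]$ into $K$ equal cells with endpoints $s_0<\dots<s_K$. Let $A_k$ and $c_k$ be the integrals of $a$ and $c$ over cell $k$. Fix numbers
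$$1>v_1>\dots>v_K>v_{K+1}=0,\qquad 0=y_0<y_1<\dots<y_K.$$
Put $\Delta_k=y_k-y_{k-1}$ and $d_k=Nv_k\Delta_k/c_k$. For small $\eta>0$, choose smooth $v,u$ with negative derivatives such that:

- $|v(p)-v_k|\le\eta^2$ when $y_{k-1}+\eta\le p/\eta\le y_k$;
- $v(p)\le\eta^2$ when $p/\eta\ge y_K+\eta$;
- $|u(q)-v_k-\eta d_k|\le\eta^2$ when $s_{k-1}+\eta\le q\le s_k-\eta$.

We show that as $\eta\to0$, uniformly over feasible contests and their equilibria,
$$\frac V\eta=\sum_kv_k\big[y_{k-1}A_k+\Delta_k\,\phi(A_k,\delta c_k)\big]+o(1).\tag{4}$$
In this proof, $O(\cdot)$ may depend on all the fixed parameters.

By compactness, it suffices to prove (4) along a sequence $\eta\to0$ on which the contests converge. Let $\bar a$ and $\bar\delta$ be the limits of $a$ and $\delta$. We have $R=O(\eta)$, $\int_0^\mu vb=O(\eta)$ and $\int_0^\mu Rb=O(\eta^2)$. If $\bar a\equiv0$, both sides of (4) tend to zero. So assume that $\bar a>0$ on $(0,1)$. Write $y(s)=p(s)/\eta$, and fix $s\in(s_{k-1},s_k)$.

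**Locating the agents.** Since $D(0)\ge0$, the non-negative function $(u-v)a$ has integral $O(\eta)$. Suppose $y(s)>y_k+\eta$. The positions $t$ with $s<q(t)<(s+s_k)/2$ lie after $s$ and form an interval of length at least $(s_k-s)/2$. On this interval $u-v\ge v_k-v_{k+1}-2\eta^2$, which is impossible for small $\eta$.

Thus $y(s)\le y_k+\eta$ for small $\eta$, and so $u(q(s))=v_k+\eta d_k+O(\eta^2)$. Since $v\le u$, we also have $y(s)\ge y_{k-1}$.

If $D(s)>0$, integrate $D'$ from the last zero of $D$ before $s$, which exists because $q(s)>0$. On this stretch $q$ is constant, so
$$D(s)\le n\int_0^{p(s)}\big(u(q(s))-v(p)\big)^+dp=O(\eta^2).\tag{5}$$
Indeed, the integrand is $O(\eta)$ up to $\eta y_k$, and the remaining range has length at most $\eta^2$.

**The limiting path.** Pass to a subsequence on which $y(s)\to y\in[y_{k-1},y_k]$, and put $H=\int_s^{s_k}\bar a>0$. Since $b(0)=N\delta$,
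$$\int_{p(s)}^{\eta y_k}vb=\eta d_kL+o(\eta),\qquad\text{where }L=\bar\delta c_k\frac{y_k-y}{\Delta_k}.$$

First, $H\ge L$. This is clear if $y=y_k$. Otherwise let $t>s$ be the first position with $y(t)=y_k$. At $t$, the inequality $u\ge v$ forces $q(t)\le s_k+\eta$, so $t\le s_k+O(\eta)$. On $[s,t]$ we have $u-v\le\eta d_k+2\eta^2$. Hence
$$-O(\eta^2)\le D(t)-D(s)\le\eta d_k(H-L)+o(\eta).$$

Second, $H\le L$ if $y>y_{k-1}$. Fix $t\in(s,s_k)$. For small $\eta$ we have $y(t)\le y_k+\eta$, and $u-v\ge\eta d_k-2\eta^2$ on $[s,t]$. Applying (5) at $t$ gives
$$O(\eta^2)\ge D(t)-D(s)\ge\eta d_k\Big(\int_s^t\bar a-L\Big)-o(\eta).$$
Let $\eta\to0$ and then $t\to s_k$.

These two facts determine the limit:
$$y=y_{k-1}+\Delta_k\Big(1-\frac H{\bar\delta c_k}\Big)^+,$$
where the last term is zero if $\bar\delta=0$. In particular $y<y_k$. So eventually $v_k-\eta^2\le v(p(s))\le u(q(s))$, and therefore $R(p(s))/\eta\to v_ky$. Bounded convergence and the substitution $h=\int_s^{s_k}\bar a$ give (4).

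**Choosing the parameters.** Take $v_k=\xi^k$ and $y_k=ns_k\xi^{-k}$, with $0<\xi<1$. The sum in (4) is then within $n\xi$ of $\sum_kns_k\,\phi(A_k,\delta c_k)$. Since $\phi$ is homogeneous and Lipschitz, and feasible slopes are equicontinuous, this last sum tends to $\Phi_\mu$ uniformly as $K\to\infty$. Choose $K$, then $\xi$, then $Z=\eta$. ∎

## 4 Designing Prizes with Few Tiers

We first show that exact optimality can require almost any general list. We then determine how much a given number of tiers can guarantee.

### 4.1 The Shape of Optimal Prizes

**Theorem 2.** *Let $w^*$ be a list with $w_n^*=0$ and $0<|w^*|<1$, and let $\omega^*=(1-|w^*|)e_1$. For every $\varepsilon>0$ there are an instance and an $\varepsilon'>0$ with the following property. Every feasible contest that has an equilibrium of value at least $(1-\varepsilon')\mathrm{OPT}$ is within $\varepsilon$ of $(w^*,\omega^*)$ in every coordinate.*

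*Proof.* Let $a^*$ be the slope of $w^*$, and put
$$\delta^*=1-|w^*|,\qquad t=\frac{2\delta^*}{1+\delta^*}\in(0,1),\qquad c=\frac{a^*}{t\delta^*}.$$
The integrand that defines $\phi(A,C)$ is above $1-t$ for $h<tC$ and below it for $h>tC$. Hence
$$\phi(A,C)\le(1-t)A+t^2C/2,$$
with equality exactly when $A=tC$.

Define $\Phi_0$ by putting $\mu=0$ in the formula of Lemma 2. We have $n\int_0^1sa=|w|-nw_n$ and $\frac{t^2}2\,n\int_0^1sc=1-t$. So every feasible contest satisfies
$$\Phi_0(w,\omega)\le(1-t)\big(|w|-nw_n+\delta\big)\le1-t.$$
Equality holds throughout exactly when $w_n=0$, $\omega=\delta e_1$, $|w|+\delta=1$ and $a=(\delta/\delta^*)a^*$. The functions $a_j$ are linearly independent, so these conditions give $w=(\delta/\delta^*)w^*$, and then $\delta=\delta^*$.

Thus $(w^*,\omega^*)$ is the unique maximizer of the continuous function $\Phi_0$ on the compact set of feasible contests. Outside its $\varepsilon$-neighborhood, $\Phi_0$ falls short of $1-t$ by a fixed positive amount. Since $|\Phi_\mu-\Phi_0|\le n^2\mu$, the result follows from Lemma 2 with small $\mu$ and a small error. ∎

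### 4.2 Arbitrary Distributions

In this subsection, $1\le m\le\sqrt n$ is an integer and
$$\Lambda=\ln\frac{e\sqrt n}m,\qquad\theta=m\sqrt{\Lambda/n}=e^{1-\Lambda}\sqrt\Lambda\le e^{(1-\Lambda)/2}\le1.$$
We need the following fact about binomial probabilities, proved in Appendix A.

**Lemma 3.** *For every list with $|w|\le1$ there is a random list $\tilde w$, with $|\tilde w|\le1$ and at most $m$ tiers, such that $\mathbb E\min(a(s),\tilde a(s))\gtrsim\theta\,a(s)$ for all $s\in(0,1)$.*

**Theorem 3.** *(a) Every instance has a feasible contest with at most $m$ general tiers and one group-specific prize, all of whose equilibria satisfy $V\gtrsim\theta\cdot\mathrm{OPT}$.*

*(b) For every $\mu\le1/2$ there are $F,G$ such that all equilibria of all feasible contests with at most $m$ general tiers satisfy $V\lesssim\theta\cdot\mathrm{OPT}$.*

*Proof.* (a) Take a feasible contest and an equilibrium with $V\ge\mathrm{OPT}/2$, and let $p$ be its path. By Lemma 3, some list $\tilde w$ with $|\tilde w|\le1$ and at most $m$ tiers satisfies
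$$\int R(p)\min(a,\tilde a)\gtrsim\theta\int R(p)\,a.$$
Consider any equilibrium of $(\tilde w,e_1)$. Where $p\le\tilde p$ we have $\tilde q\le q$, so $R(p)\le p\,u(q)\le\tilde p\,u(\tilde q)$. By Theorem 1(4), these positions contribute at most $\tilde V$ to the left-hand side. By Lemma 1, the other positions contribute at most $16\tilde V$, and $\int Rb\le\tilde V$. Hence $\tilde V\gtrsim\theta V$. Halving both lists makes the contest feasible.

(b) Apply Lemma 2 with $c\equiv1/n$ and error $\min(\theta,1/64)$. The list $w_j=(n-j)/(nN)$ costs $1/2$ and has slope $1/n$. Together with $\omega=e_1/2$, it gives $\Phi_\mu=(1-\mu)^2/8\ge1/32$. So $\mathrm{OPT}\ge Z/64$.

For any feasible contest,
$$\Phi_\mu\le\int_0^1\min\Big(1,\ \sum_j\gamma_j\,nB_j(s)\Big)ds.$$
Let $h=\sqrt{\Lambda/n}$. By the inequality of Hoeffding [1963], a binomial variable with $n$ trials deviates from its mean by $nh$ or more, in a given direction, with probability at most $e^{-2nh^2}$. So the density $nB_j$ of $U_{j+1:n}$ has mass at most $2e^{-2\Lambda}$ outside $[j/n-h,\,j/n+h]$. If at most $m$ weights are positive, the corresponding intervals have total length at most $2mh$. Therefore $\Phi_\mu\le2mh+2e^{-2\Lambda}\le3\theta$, and $V\le4\theta Z$. ∎

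### 4.3 Regular Distributions

Regularity of $F$ reduces the required number of tiers to order $\ln n$, whatever $G$ may be. In this subsection, $1\le m\le\ln n$ is an integer and
$$\Lambda=\ln\frac{e\ln n}m,\qquad\theta=\frac{m\Lambda}{\ln n}=\Lambda e^{1-\Lambda}\le1.$$

**Theorem 4.** *(a) Every instance with regular $F$ has a feasible contest with at most $m$ general tiers and at most one group-specific prize, all of whose equilibria satisfy $V\gtrsim\theta\cdot\mathrm{OPT}$.*

*(b) There is an instance with regular $F$ in which all equilibria of all feasible contests with at most $m$ general tiers satisfy $V\lesssim\theta\cdot\mathrm{OPT}$.*

*Proof of (a).* Take a feasible contest and an equilibrium with $V\ge\mathrm{OPT}/2$, and let $p$ be its path. We split $V$ into $O(1/\theta)$ terms. Each term will be at most a constant times the value of some contest of the required form, in every equilibrium of that contest. The largest term then proves the claim. The term $\int Rb$ is handled by Lemma 1.

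Let $p^*$ maximize $R$. Define $q^*$ by $u(q^*)=v(p^*)$, and let $s^*=p^*+q^*\in(0,1)$.

**Positions after $s^*$.** Let $p_0(s)$ solve $v(p_0)=u(s-p_0)$. If $b\equiv0$ and $a\not\equiv0$, parts 1 and 2 of Theorem 1 force $u=v$, so the path is $p_0$. In general, part 2 gives $p\ge p_0$. For $s\ge s^*$ we have $p\ge p_0\ge p^*$, so $R(p)\le R(p_0)$. Therefore
$$\int_{s^*}^1R(p)\,a\le\max_j\int_0^1R(p_0)\,a_j.$$
The right-hand side is the value of a feasible contest with one general tier and no other prizes.

**Positions before $s^*$.** For $J\subseteq[N]$, write $a_J=\sum_{j\in J}\gamma_ja_j$. We say that a list with $|\tilde w|\le1$ *covers* $J$ if
$$\int_s^{s^*}a_J\lesssim\int_s^{s^*}\tilde a\qquad\text{for all }s\le s^*.$$
In that case, $\int_0^{s^*}R(p)\,a_J\lesssim\tilde V$ in every equilibrium of $(\tilde w,e_1)$.

To see this, let $g=R(\min(\tilde p,p^*))$. This function is non-decreasing, and $R(p)\le g$ wherever $p\le\tilde p$. Also, $g\le\tilde p\,u(\tilde q)$ on $[0,s^*]$. This follows from Theorem 1(2) if $\tilde p\le p^*$, and from $\tilde q<q^*$ otherwise. Lemma 1 now gives
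$$\int_0^{s^*}R(p)\,a_J\le16\tilde V+\int_0^{s^*}g\,a_J\lesssim\tilde V+\int_0^{s^*}g\,\tilde a\le2\tilde V.$$
It remains to partition $[N]$ into $O(1/\theta)$ sets, each covered by a list with at most $m$ tiers.

Let $j^*=\lfloor Ns^*\rfloor$. For $s\le s^*$ and $j>j^*$ we have $ns\le j+1$, so $B_{j+1}(s)\le B_j(s)$. Hence unit weight on $j^*+1$ covers all the indices above $j^*$.

Now let $j\le l\le j^*$. The ratio $a_l/a_j$ is non-decreasing. So, after conditioning both variables on lying in $[0,s^*]$, $U_{l:N}$ stochastically dominates $U_{j:N}$. Moreover, $\Pr[U_{l:N}\le s^*]\ge1/2$, because a binomial variable is at least the floor of its mean with probability at least $1/2$ [Kaas and Buhrman, 1980]. Hence
$$\int_s^{s^*}a_j\le\frac{2l}j\int_s^{s^*}a_l.\tag{6}$$

Divide $[j^*]$ into blocks $\{j:2^i\le j<2^{i+1}\}$. Call a block *heavy* if its total weight exceeds $\theta/m$, and *light* otherwise. By (6), any $m$ blocks are covered by moving the weight of each block to its largest index. There are fewer than $m/\theta$ heavy blocks, so they need $O(1/\theta)$ lists.

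For the light blocks, divide all the blocks into runs of $r=\lceil\Lambda\rceil$ consecutive blocks, the last run possibly shorter. Let $l$ be the largest index in a run. The sum of $2\gamma_jl/j$ over the light blocks of the run is at most $2^{r+2}\theta/m$. This is $O(1/m)$, because $\Lambda(2/e)^\Lambda$ is bounded. By (6), the light blocks of any $m$ runs are covered by putting weight $1/m$ on the largest index of each run. This takes $O(1+\ln n/(m\Lambda))=O(1/\theta)$ lists. ∎

*Proof of (b).* Let $\lambda=\lceil8\ln n/m\rceil\ge8$, and let $K$ be the largest integer with $\lambda^{2K}\le n/2$. Note that $\ln\lambda\le3\Lambda$. If $K=0$, then $\theta\gtrsim1$ and there is nothing to prove. Otherwise $m/K+1/\lambda\lesssim\theta$.

**The instance.** For small $\eta>0$ and $0\le k\le K$, put
$$s_k=\frac{\lambda^{2k}}n,\qquad p_k=\eta s_k,\qquad\mu=2p_K,\qquad Z=\frac{\lambda^2\eta}n,\qquad d_k=\frac{nKp_k^2}Z.$$
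Define $v$ by $v(0)=1$ and $v'(p)=-E(p)/p^2$, where $E$ is smooth and non-decreasing, and:

- $E=E_k:=d_kp_k/\lambda$ on $[\frac32p_{k-1},p_k]$, for $k\in[K]$;
- $E(p)=E_1p^2/(4p_0^2)$ on $[0,p_0]$;
- $E$ grows on $(p_K,\mu]$ just enough to make $v(\mu)=0$.

For fixed $n$ and $m$, the derivative $v'$ stays bounded on $[0,p_K]$ as $\eta\to0$. So the last requirement can be met, and we may assume that $v(p_K)\ge1/2$ and $4\mu\le1/n$. Since $pR''=-E'\le0$, the distribution $F$ is regular.

Choose a smooth $u$ with negative derivative such that
$$u(s_k)=v\Big(\frac{p_k}{2\lambda}\Big)\ \ (0\le k\le K),\qquad u(s_{k-1}+\mu)=v\Big(\frac{p_k}{4\lambda}\Big)\ \ (k\in[K]).$$
Every path has $s-\mu\le q(s)\le s$. Integrating $E_k/p^2$ therefore gives, for $k\in[K]$,
$$u-v\ge d_k\quad\text{if }s\le s_k\text{ and }p\ge p_k/\lambda,\tag{7}$$
$$u-v\ge\lambda d_k/6\quad\text{if }s\le s_{k-1}\text{ and }p\ge2p_{k-1},\tag{8}$$
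$$u-v\le4d_k\quad\text{if }s\ge s_{k-1}+2\mu\text{ and }p\le p_k.\tag{9}$$
The ranges of integration are $[\frac{p_k}{2\lambda},\frac{p_k}\lambda]$, $[\frac32p_{k-1},2p_{k-1}]$ and $[\frac{p_k}{4\lambda},p_k]$, respectively.

**Contests with at most $m$ tiers.** We bound $\int p\,a$, which is at least $\int R(p)\,a$. Every position is of one of the following three kinds.

1. *$p\le\lambda\eta\max(s,1/n)$.* This includes every $s>s_K$, and every $s\in[s_{k-1},s_k]$ with $p\le p_k/\lambda$. By (1), these positions contribute at most $2Z/\lambda$.
2. *$s\le s_{k-1}$ and $2p_{k-1}\le p\le2p_k$ for some $k$.* By (8) and Theorem 1(3), each $k$ contributes at most $\frac{6n}{\lambda d_k}\cdot2p_k^2=\frac{12Z}{\lambda K}$.
3. *$s\in[s_{k-1},s_k]$ and $p_k/\lambda\le p\le2p_k$ for some $k$.* By (7) and Theorem 1(3), each $k$ contributes at most $2Z/K$. At these positions we also have $pa\le2Z\,nsa=2Z\sum_j\gamma_j\,nB_j$.

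Markov's inequality for $U_{j+1:n}$ and its reciprocal shows that $nB_j$ has mass at most $3/\lambda$ outside $[j/(\lambda n),\,\lambda j/n]$. Each such window overlaps at most two of the intervals $(s_{k-1},s_k)$. For positions of the third kind, use the bound $2Z/K$ on the at most $2m$ intervals that overlap a window with $\gamma_j>0$. The other intervals contribute at most $6Z/\lambda$ in total. Since $\int Rb\le n\mu^2$, for small $\eta$ we get
$$V\le Z\Big(\frac{4m}K+\frac{20}\lambda\Big)+n\mu^2\lesssim\theta Z.$$

**A contest with $K$ tiers.** Let $\omega=e_1/2$, and put weight $1/(100K)$ on each index $j_k=4ns_{k-1}$, for $k\in[K]$. Using the second moment of $U_{j_l:N}$ for $l<k$, we obtain
$$\int_{s_{k-1}}^1a\le\frac1{100K}\Big(\sum_{l\ge k}\frac1{j_l}+\sum_{l<k}\frac{2j_l}{(ns_{k-1})^2}\Big)\le\frac1{100Kns_{k-1}}.$$

Take any equilibrium, and suppose that $p(2s_{k-1})<p_k/2$. We cannot have $p'=1$ on an interval of length $2\mu$. So $D(t)=0$ for some $t\in[2s_{k-1}-2\mu,\,2s_{k-1}]$. Choose $t'>t$ with $p(t')=p_k$. On $[t,t']$ we have (9), $v\ge1/2$ and $b\ge n/(2e)$. Hence
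$$D(t')\le\frac{4d_k}{100Kns_{k-1}}-\frac n{4e}\cdot\frac{p_k}2=np_k\Big(\frac1{25}-\frac1{8e}\Big)<0,$$
a contradiction.

Thus $p\ge p_k/2$ on $[2s_{k-1},s_k]$, where also $u\ge1/2$. This interval contains $[j_k/(2n),\,16j_k/n]$. By Markov's inequality for $U_{j_k:N}$ and its reciprocal, it contains $U_{j_k:N}$ with probability at least $1-\frac23-\frac1{16}>\frac14$. Theorem 1(4) now gives
$$\mathrm{OPT}\ge\sum_{k\in[K]}\frac{p_k}4\cdot\frac1{100K}\cdot\frac1{4j_k}=\frac Z{6400}.\qquad∎$$

## 5 Conclusion

Each of the two prize lists, used alone, is optimal with one tier. Together they can be far more effective, but the general list may then have to be finely graded. In the worst case, a bounded loss requires $\Theta(\sqrt n)$ tiers, or $\Theta(\ln n)$ tiers if the target distribution is regular. The group-specific list can be kept to a single prize at the cost of a constant factor.

We do not know how many tiers are needed for a $1-\varepsilon$ fraction of the optimum. The trade-off for identically distributed groups is also open, as is the complexity of computing an optimal contest.

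### Ethical Considerations

Our objective is the target group's output, which differs from its welfare. In our constructions, outsiders exert costly effort that the designer values only for its effect on target agents. An organizer who cares about either group's utility should account for this separately.

## A Proof of Lemma 3

We use $\Lambda$ and $\theta$ from Section 4.2. We first move the weights to a grid of squares, which is the usual variance-stabilizing scale for counts [Anscombe, 1948]. We then sample $m$ indices. Fix $s\in(0,1)$; the random list will not depend on $s$.

Let $g_j=\ln a_j(s)$ and $h_j=\min(j,n-j)$. For $1<j<N$,
$$\kappa_j:=2g_j-g_{j-1}-g_{j+1}=\ln\frac{j+1}j+\ln\frac{n-j}{n-j-1}\in\Big[\frac1{2h_j},\frac3{h_j}\Big].\tag{10}$$
In particular, $g$ is concave. Let $M=\max_{j\in[N]}a_j(s)$, attained at $j^*$.

**Moving to the grid.** Let $S=\{i^2,\ n-i^2:1\le i\le\sqrt{n/2}\}$. Consecutive points of $S$ divide $[1,N]$ into cells. Apart from a possible central cell, each cell has length $2i+1$ and satisfies $i^2\le h_j\le(i+1)^2$, for some $i$. The central cell has length at most $4i+2$ and satisfies $h_j\ge i^2$, where $i=\lfloor\sqrt{n/2}\rfloor$.

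On a cell of length $\ell$, the sequence $g$ exceeds its chord by at most $\ell^2\max_j\kappa_j/8$. By (10), this is less than $14$. So $a_j(s)$ is at most $e^{14}$ times its larger value at the two ends of the cell. Split each weight $\gamma_j$ equally between the ends of a cell containing $j$. This gives weights $(\sigma_i)_{i\in S}$ with sum at most $1$ and
$$a(s)\lesssim Q:=\sum_{i\in S}\sigma_ia_i(s).$$
If $a(s)>0$, it follows that $\min(1,\tilde a/a)\gtrsim\min(1,\tilde a/Q)$. So it suffices to obtain $\mathbb E\min(Q,\tilde a)\gtrsim\theta Q$.

Next, cross a non-central cell that lies on one side of $j^*$, moving away from $j^*$. By concavity and (10), $g$ falls by at least
$$\binom{2i+1}2\frac1{2(i+1)^2}\ge\frac38.$$
Summing a geometric series gives
$$\sum_{i\in S}a_i(s)\lesssim M.\tag{11}$$

Write $Q=Q_1+Q_2$, where $Q_1$ collects the terms with $\sigma_i>\theta/m$. We give one random list for each part.

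**Large weights.** There are fewer than $m/\theta$ terms in $Q_1$. Divide them into $\lceil1/\theta\rceil$ batches of size at most $m$. Choose a batch uniformly at random and keep its weights. Then $\tilde a(s)\le Q$ and $\mathbb E\,\tilde a(s)\ge\theta Q_1/2$.

**Small weights.** By (11), $Q_2\lesssim\theta M/m$. Draw $m$ independent indices from the distribution on $[N]$ given by
$$\nu(j)\propto h_j^{-1/2}+\sqrt\Lambda\cdot\mathbf 1[h_j\le\Lambda],$$
and put weight $1/m$ on each draw. The normalizing constant is $O(\sqrt n+\Lambda^{3/2})=O(\sqrt n)$.

Call $j$ *good* if $a_j(s)\ge\theta M/2$. We claim that the good indices have $\nu$-mass $\gtrsim\sqrt{\Lambda/n}=\theta/m$. Let $h=h_{j^*}$. If $h\le\Lambda$, then $j^*$ alone has this mass.

Otherwise $h\ge2$. Put $d=\sqrt{h\Lambda}/4\le h/4$. There are at least $d$ integers $j$ with $|j-j^*|\le d$. Each has $3h/4\le h_j\le5h/4$, so $1<j<N$ and $\kappa_j\le4/h$. Both first differences of $g$ at $j^*$ are at most $\kappa_{j^*}$ in absolute value. Hence, with $r=|j-j^*|$,
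$$g_{j^*}-g_j\le\frac4h\cdot\frac{r(r+1)}2\le\frac{4d^2}h=\frac\Lambda4.$$
Since $e^{-\Lambda/4}\ge\theta/2$, all these indices are good. Their mass is $\gtrsim d/\sqrt{hn}\gtrsim\sqrt{\Lambda/n}$, as claimed.

So with probability $\gtrsim\theta$ some draw is good, and then $\tilde a(s)\ge\theta M/(2m)\gtrsim Q_2$. This gives $\mathbb E\min(Q,\tilde a)\gtrsim\theta Q_2$.

Using each of the two random lists with probability $1/2$ gives $\mathbb E\min(Q,\tilde a)\gtrsim\theta(Q_1+Q_2)=\theta Q$. ∎
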